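\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\oF}{\overline{\mathcal{F}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title[The Expressive Power of Bifurcation Models]{The Expressive Power of Bifurcation Models: An Exact Characterization and Convergence Through Branch Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

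\begin{abstract}
A weight-tied iteration can encode several solutions of one problem as several stable equilibria. Jore and Liu proved that finitely many locally Lipschitz branches can be encoded in this way, except at inputs where branches merge or split. We determine exactly which closed-valued solution maps can be encoded at every input by a continuous operator. When the graph is closed, they are the lower semicontinuous maps with nonempty discrete values, and the operator can be chosen smooth and arbitrarily close to the identity. For locally Lipschitz branches we give an explicit, jointly Lipschitz operator that converges linearly from almost every initialization, with no input excluded. For $n$ Lipschitz branches in $\R^m$, a random initialization in a ball of radius $R$ containing a solution reaches accuracy $\varepsilon$ with probability $1-\delta$ in $O((m+\log n)\log(4R/\varepsilon)+\log(1/\delta))$ steps, however close the branches are.
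\end{abstract}

\maketitle

\section{Introduction}

The number of solutions of a nonlinear problem often changes with its data. Roots of a polynomial collide, a symmetric state splits in two, and a local minimum disappears at a fold. A solver for such a family of problems has to describe a set-valued map
\[
\cF:\cK\rightrightarrows\cY,\qquad \cK\subset\R^d,\quad \cY=\R^m,
\]
including the inputs at which these changes take place.

Jore and Liu \cite{JL} study one such solver, which they call a \emph{bifurcation model}. A single operator is iterated,
\[
y_{t+1}=g(y_t,x),\qquad t=0,1,2,\ldots,
\]
and different initializations lead to different elements of $\cF(x)$. Their main result \cite[Theorem 2.2]{JL} assumes that $\cK$ is bounded and that $\cF(x)=\{f_1(x),\dots,f_n(x)\}$ with locally Lipschitz $f_i$. It gives an operator that is Lipschitz in $x$ for each fixed $y$ and recovers $\cF(x)$ from almost every initialization, provided that $x$ lies outside the \emph{unstable collapse set} $\cU$. This is the set of inputs near which the pattern of equalities $f_i=f_j$ is not constant. It can have positive measure, and on it their operator is the identity.

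Three questions remain, the first of which is posed in \cite{JL}.
\begin{itemize}
\item[(Q1)] \textbf{Characterization.} Exactly which set-valued maps arise as the stable equilibria of a weight-tied model?
\item[(Q2)] \textbf{Collisions.} Can a Lipschitz operator converge linearly at the inputs in $\cU$ as well?
\item[(Q3)] \textbf{Speed.} Must the number of iterations grow when branches approach each other?
\end{itemize}
Our answers are as follows.
\begin{itemize}
\item \textbf{Characterization.} We give three conditions that are necessary and sufficient for a closed-valued map to be represented by a continuous operator (Theorem~\ref{thm:char}). They require no labeling of branches, no bound on their number, and no Lipschitz property. Under one more condition, which is automatic for closed graphs, the operator can be taken $C^\infty$ with bounded derivatives (Theorem~\ref{thm:smooth}).
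\item \textbf{Collisions.} Under the hypotheses of \cite{JL}, we remove the set $\cU$, drop the boundedness of $\cK$, and make the operator jointly Lipschitz in state and input (Theorem~\ref{thm:lip}). We also show that no continuous operator following the nearest-branch rule of \cite{JL} can do this in general.
\item \textbf{Speed.} For Lipschitz branches we prove a logarithmic iteration bound that is uniform over all inputs (Theorem~\ref{thm:rate}).
\end{itemize}

Four lines of earlier work are relevant. The first concerns the expressive power of equilibrium models \cite{BKK}. Liu, Ding, Osher and Yin \cite{LDOY} characterized the single-valued maps given by contractive, input-Lipschitz operators as the locally Lipschitz ones, and \cite{JL} is the strongest set-valued result we know of. We borrow from these papers the idea of slowing the update where the target is irregular. The second line builds a dynamical system with one prescribed finite set of attractors \cite{Cohen,Sontag}. In particular, Bachmann, Cooper, Dembo and Zeitouni \cite{BCDZ,DZ} used inverse-power potentials, whose Laplacian rules out spurious attractors. We use the same potentials; our problem is the dependence on an input along which attractors merge or vanish. The third line supplies our update direction and its analysis. The direction is a mean shift with Shepard's weights \cite{Shepard}, and the ascent inequality \eqref{eq:ascent} is the usual one for mean shift \cite{CM}. The same direction field appears in Poisson flow models \cite{PFGM} when the augmented coordinate is zero. Proving almost-everywhere convergence from the expansion of a density is an idea of Rantzer \cite{Rantzer}. The fourth line is selection theory. We use Michael's theorem \cite{Michael} to replace branch labels by a continuous family of measures. Such families with prescribed supports are familiar in topology; see, e.g., \cite{Semenov}.

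Section~\ref{sec:theory} states and discusses the results, all in the nonparametric setting of \cite{JL}. Section~\ref{sec:conclusions} concludes, and Appendices~\ref{app:char}--\ref{app:rate} contain the proofs.

\section{Theoretical Results}\label{sec:theory}

Throughout, $\cK$ is an arbitrary nonempty subset of $\R^d$ with the relative topology, and $\cY=\R^m$ with $m\ge1$. We write $\|\cdot\|$ for the Euclidean norm, $B(p,\rho)$ for an open ball, $|\cdot|$ for the Lebesgue measure of a set, and $g^t(\cdot,x)$ for the $t$-th iterate of $g(\cdot,x)$.

\subsection{Which Set-Valued Maps Can Be Represented?}

A fixed point $p$ is \emph{asymptotically stable} if every neighborhood of $p$ contains all orbits that start in some smaller neighborhood, and all orbits that start near $p$ converge to $p$.

\begin{definition}[Representation]
An operator $g:\cY\times\cK\to\cY$ \emph{represents} $\cF$ if, for every $x\in\cK$,
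\begin{itemize}
\item[(R1)] each point of $\cF(x)$ is an asymptotically stable fixed point of $g(\cdot,x)$;
\item[(R2)] for almost every $y_0\in\cY$, the orbit $g^t(y_0,x)$ converges to a point of $\cF(x)$.
\end{itemize}
\end{definition}

In this case $\cF(x)$ is exactly the set of asymptotically stable fixed points of $g(\cdot,x)$. For continuous $g$ the basins are open and disjoint, so they cannot cover $\cY$ when there are two or more solutions. The word ``almost'' in (R2) is therefore needed.

A continuous operator also fixes every limit of solutions of nearby problems, whether or not that limit is a solution. These limits are the main difficulty.

\begin{definition}[Ghost points]
Let $\Gamma$ be the closure in $\cY\times\cK$ of the graph $\{(y,x):y\in\cF(x)\}$, and let $\oF(x):=\{y:(y,x)\in\Gamma\}$. The elements of $\cZ(x):=\oF(x)\setminus\cF(x)$ are the \emph{ghost points} at $x$.
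\end{definition}

Recall that $\cF$ is \emph{lower semicontinuous} if $\{x:\cF(x)\cap O\ne\varnothing\}$ is open in $\cK$ for every open $O\subset\cY$. Our main result is proved in Appendix~\ref{app:char}.

\begin{theorem}[Characterization]\label{thm:char}
Let $\cF:\cK\rightrightarrows\cY$ have closed (for example, finite) values. Then $\cF$ is represented by a jointly continuous operator if and only if the following conditions hold.
\begin{itemize}
\item[(C1)] \textup{(Persistence).} $\cF$ is lower semicontinuous and has nonempty values.
\item[(C2)] \textup{(Isolation).} For every $x\in\cK$, each point of $\cF(x)$ is isolated in $\oF(x)$.
\item[(C3)] \textup{(Thinness).} For every $x\in\cK$, we have $|\oF(x)|=0$.
\end{itemize}
\end{theorem}

Ghost points may separate an open set of initializations from all solutions, and orbits then have to jump over them. If the ghost set is small, almost every orbit can avoid it, and the operator can be much more regular. Let $\cH^{m-1}$ denote $(m-1)$-dimensional Hausdorff measure.

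\begin{theorem}[Smooth representation]\label{thm:smooth}
Let $\cF$ have closed values and satisfy \textup{(C1)} and \textup{(C2)}. Assume $\cH^{m-1}(\cZ(x))=0$ for all $x\in\cK$. For every integer $k\ge1$ and every $\varepsilon>0$, the map $\cF$ is represented by the restriction of an operator $g\in C^\infty(\R^m\times\R^d;\R^m)$ such that:
\begin{enumerate}[leftmargin=25pt]
\item each partial derivative of $g(y,x)-y$ is bounded on $\R^m\times\R^d$, and those of orders $0,\dots,k$ are bounded by $\varepsilon$;
\item each $g(\cdot,x)$ is a diffeomorphism of $\cY$.
\end{enumerate}
In particular, if the graph of $\cF$ is closed in $\cY\times\cK$, the following are equivalent: $\cF$ has a continuous representation; $\cF$ has a representation as above; $\cF$ is lower semicontinuous with nonempty discrete values.
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. Any finite family of continuous branches defines a lower semicontinuous map with closed graph. Theorem~\ref{thm:smooth} thus covers all maps considered in \cite{JL}, at all inputs. It also covers $\{y\in\mathbb C:y^2=x\}$, which has no continuous branch near $x=0$, and $\{y\in\R:\sin y=x\}$ for $x\in[-1,1]$, which is infinite. Theorem~\ref{thm:char} further covers the local minimizers of the double well $y^4-2y^2+xy$, including the two folds at which a minimizer disappears and leaves a ghost point.

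\textbf{Sharpness.} The hypothesis $\cH^{m-1}(\cZ(x))=0$ cannot be weakened to $\cH^{m-1}(\cZ(x))<\infty$. On $\cK=\R^m$, fix $p$ with $\|p\|=2$, and let $\cF(0)=\{p\}$ and $\cF(x)=\{p,x/\|x\|\}$ for $x\ne0$. Conditions (C1)--(C3) hold, and $\cZ(0)$ is the unit sphere. A homeomorphism that fixes this sphere preserves the unit ball, so it violates (R2) at $x=0$.

Nor can the operator in Theorem~\ref{thm:char} always be $C^1$. Let $m=1$, $\cF(0)=\{-1\}$, and $\cF(x)=\{-1\}\cup\{1/j:j\in\mathbb N,\ 1\le j<1/x\}$ for $0<x\le1$. Again (C1)--(C3) hold. A $C^1$ map fixing $0$ and all points $1/j$ has derivative $1$ at $0$. It is increasing near $0$, so it preserves $[1/(j+1),1/j]$ for large $j$ and violates (R2).

\subsection{Can Linear Convergence Survive Branch Collisions?}

We return to the setting $\cF(x)=\{f_1(x),\dots,f_n(x)\}$. The operator of \cite{JL} sends each initialization to its nearest branch, at a linear rate, when $x\notin\cU$. One might try to keep this rule and improve the damping near $\cU$. This fails even for linear branches.

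\begin{proposition}[The nearest-branch rule forces freezing]\label{prop:freeze}
Let $\cY=\R^2$ and let $\cK$ be the unit ball of $\R^2\times\R^2$. For $x=(a,b)$ set $f_1(x)=0$, $f_2(x)=a$, $f_3(x)=b$. Let $g$ be jointly continuous. Suppose that, whenever $0,a,b$ are distinct, every initialization with a unique nearest branch converges to that branch. Then $g(y,0)=y$ for all $y\in\cY$.
\end{proposition}

We instead move toward a weighted average of all branches. Let $r$ be the smallest even integer with $r\ge\max\{4,2m,\log_2n\}$, and define
\begin{equation}\label{eq:shepard}
v(y,x):=\frac{\sum_{i=1}^n\|f_i(x)-y\|^{-r}\,(f_i(x)-y)}{\sum_{i=1}^n\|f_i(x)-y\|^{-r}},
\end{equation}
with $v(y,x):=0$ for $y\in\cF(x)$. The weights involve no length scale, which is why collisions do no harm. The size of $r$ ensures that the other zeros of $v$ attract only a null set.

\begin{theorem}[Locally Lipschitz branches]\label{thm:lip}
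Let $f_1,\dots,f_n:\cK\to\cY$ be locally Lipschitz and let $\varepsilon>0$. There is a Lipschitz function $\eta:\cK\to(0,1/r]$ such that
\[
g(y,x):=y+\eta(x)\,\frac{v(y,x)}{\sqrt{1+\|v(y,x)\|^2}}
\]
has the following properties.
\begin{enumerate}[leftmargin=25pt]
\item \textup{(Joint regularity).} The residual $g(y,x)-y$ is $\varepsilon$-Lipschitz on $\cY\times\cK$ for the metric $\|y-y'\|+\|x-x'\|$, and it is real analytic in $y$.
\item \textup{(Convergence at every input).} For every $x\in\cK$ and almost every $y_0\in\cY$, the orbit converges at a linear rate to a point of $\cF(x)$.
\item \textup{(Stability of every branch).} For all $x\in\cK$ and $p\in\cF(x)$, we have $g(p,x)=p$ and $D_yg(p,x)=(1-\eta(x))I$. In particular, $p$ attracts an open set of initializations.
\end{enumerate}
\end{theorem}

Both statements are proved in Appendix~\ref{app:lip}. Each item of Theorem~\ref{thm:lip} strengthens the corresponding item of \cite[Theorem 2.2]{JL}.

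\subsection{How Many Iterations Are Needed?}

The damping factor in \cite{JL} is at most $\dist(x,\cU)$. For $\cF(x)=\{x,-x\}$, that operator therefore needs at least order $1/|x|$ steps to halve the initial error. The next theorem, proved in Appendix~\ref{app:rate}, shows that this slowdown can be avoided.

\begin{theorem}[Uniform iteration bound]\label{thm:rate}
Let $f_1,\dots,f_n:\cK\to\cY$ be $L$-Lipschitz. Then
\[
g(y,x):=y+\frac{v(y,x)}{72\,r}
\]
represents $\cF$, and its residual is $\frac1{18}$-Lipschitz in $y$ and $\frac L{18}$-Lipschitz in $x$. Let $x\in\cK$ be arbitrary, and let $y_0$ be uniformly distributed in a ball of radius $R$ that meets $\cF(x)$. For $0<\varepsilon\le R$ and every integer $T\ge0$,
\[
\mathbb P\Big(\dist\big(g^T(y_0,x),\cF(x)\big)\ge\varepsilon\Big)\le\Big(\frac{4R}{\varepsilon}\Big)^{r}e^{-T/288}.
\]
\end{theorem}

Hence any $T\ge288\,(r\log(4R/\varepsilon)+\log(1/\delta))$ gives failure probability at most $\delta$. Neither $x$ nor the distances between branches enter this bound.

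\textbf{Sharpness.} Both logarithms are needed for any operator whose residual is $\frac12$-Lipschitz in $y$. One step of such an operator at most halves the distance to $\cF(x)$. Moreover, if $m=1$ and $\cF(x)=\{-1,1\}$, then $g^T(\cdot,x)$ is $(3/2)^T$-Lipschitz and fixes $\pm1$. The initializations in $[-1,1]$ with $y_T\in[-\frac12,\frac12]$ therefore have measure at least $(2/3)^T$. We do not claim that the dependence on $m$ and $n$ is optimal.

\section{Conclusions}\label{sec:conclusions}

A closed-valued solution map has a continuous weight-tied representation exactly when its solutions persist, are isolated in $\oF(x)$, and leave only a null set of ghost points. Branch collisions obstruct neither smoothness nor fast convergence, although they can rule out the nearest-branch rule. We have not treated maps with nonclosed values, and our description of the smoothly representable maps is complete only for closed graphs. The results concern the existence of operators and do not say whether training finds them.

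\appendix

\section{Proof of Theorem \ref{thm:char}}\label{app:char}

We first prove necessity. For sufficiency we build a potential with poles at the solutions, and then choose step sizes that vanish on $\Gamma$ but still carry almost every orbit past the ghost points. Write $\Omega:=(\cY\times\cK)\setminus\Gamma$, a relatively open set.

\subsection{Necessity}

\begin{lemma}\label{lem:nec}
If a jointly continuous $g$ represents $\cF$, then \textup{(C1)--(C3)} hold.
\end{lemma}

\begin{proof}
By continuity, $g(\cdot,x)$ fixes every point of $\oF(x)$. An asymptotically stable fixed point is isolated among fixed points. This gives (C2) and shows that $\cF(x)$ is countable. The constant orbit of a ghost point does not converge to a point of $\cF(x)$, so $|\cZ(x)|=0$ by (R2). This gives (C3). Also $\cF(x)\ne\varnothing$ by (R2).

Let $p\in\cF(x_0)$ and $\varepsilon>0$. Choose $\rho>0$ such that, at the input $x_0$, orbits from $D:=\overline{B(p,\rho)}$ stay in $B(p,\varepsilon)$ and converge to $p$. Choose an open neighborhood $N$ of $p$ whose orbits stay in $B(p,\rho)$. The open sets $\{y:g^t(y,x_0)\in N\}$ cover $D$, so by compactness there is $T\ge1$ such that
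\[
g^T(D,x)\subset B(p,\rho),\qquad g^t(D,x)\subset B(p,\varepsilon)\quad(0\le t\le T)
\]
for $x=x_0$. These finitely many inclusions persist for $x$ near $x_0$. For such $x$, all orbits from $D$ stay in $B(p,\varepsilon)$ forever. By (R2), one of them converges to a point of $\cF(x)$. Hence $\dist(p,\cF(x))\le\varepsilon$, which proves lower semicontinuity.
\end{proof}

\subsection{Dynamics for one input}\label{sub:one}

Fix an even integer $r\ge\max\{4,2m\}$. Let $P\subset\cY$ be nonempty, closed and discrete, and let $(a_p)_{p\in P}$ be positive summable weights. For $y\notin P$ put $z_p:=p-y$ and
\[
u(y):=\sum_{p}a_p\|z_p\|^{2-r},\qquad w(y):=\sum_pa_p\|z_p\|^{-r},\qquad \lambda_p:=\frac{a_p\|z_p\|^{-r}}{w(y)},
\]
\[
v(y):=\sum_p\lambda_pz_p=\frac{\nabla u(y)}{(r-2)w(y)}.
\]
On $P$ set $u=\infty$ and $v=0$. Then $u:\cY\to(0,\infty]$ is continuous.

\begin{lemma}[Basic identities]\label{lem:basic}
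The field $v$ is real analytic on $\cY$, and $Dv(p)=-I$ for $p\in P$. For $y\notin P$ and $s\in[0,1]$,
\begin{align}
\Delta u&=(r-2)(r-m)\,w,\label{eq:lap}\\
Dv&=-I+r\sum_p\lambda_p\frac{(z_p-v)z_p^{\top}}{\|z_p\|^2},\label{eq:Dv}\\
u(y+sv(y))&\ge u(y)+\tfrac{r-2}{2}\,s(2-s)\,w(y)\|v(y)\|^2.\label{eq:ascent}
\end{align}
\end{lemma}

\begin{proof}
The terms of $u$ and $w$ are rational functions. Let $y\notin P$ and $\zeta\in\mathbb C^m$ with $\|\zeta\|\le\dist(y,P)/4$. Then $\sum_j(y_j+\zeta_j-p_j)^2$ has modulus at least $\frac7{16}\|y-p\|^2$. The series thus converge uniformly on a complex neighborhood of $y$, so $u,w,v$ are analytic off $P$. The same argument applies near $p\in P$ to the series with the term $p$ omitted. Hence, near $p$,
\[
v(y)=\frac{a_p(p-y)+\|y-p\|^rA_1(y)}{a_p+\|y-p\|^rA_2(y)}
\]
with $A_1,A_2$ analytic. Since $r$ is even, $v$ is analytic at $p$ and $Dv(p)=-I$.

Termwise differentiation gives \eqref{eq:lap} and \eqref{eq:Dv}. By convexity of $t\mapsto t^{1-r/2}$,
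\[
u(y+sv)-u(y)\ge\tfrac{r-2}{2}\,w\sum_p\lambda_p\big(\|z_p\|^2-\|z_p-sv\|^2\big),
\]
and the last sum equals $(2s-s^2)\|v\|^2$.
\end{proof}

Call the weights \emph{confining} if
\begin{equation}\label{eq:conf}
\liminf_{R\to\infty}\ \max_{\|y\|=R}u(y)=0 .
\end{equation}
This is automatic when $P$ is finite.

\begin{lemma}[Convergence for one input]\label{lem:one}
Assume \eqref{eq:conf}. Let $s:\cY\to[0,1]$ be continuous and positive on a punctured neighborhood of each point of $P$. Put $h(y):=y+s(y)v(y)$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=25pt]
\item Each $p\in P$ is an asymptotically stable fixed point of $h$. Every orbit with $\sup_tu(y_t)=\infty$ converges to a point of $P$.
\item If $s$ is real analytic with values in $(0,1/r]$, then preimages of null sets under $h$ are null, and almost every orbit converges to a point of $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
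By \eqref{eq:ascent}, $u(y_t)$ is nondecreasing, and $u\ge u(y_0)>0$ along the whole polygonal path through $y_0,y_1,\ldots$. This path cannot meet a sphere on which $u<u(y_0)$, so all orbits are bounded by \eqref{eq:conf}. If $q\notin P$ is a limit point of an orbit, then $u(h(q))=u(q)$ by monotonicity and continuity. Thus \eqref{eq:ascent} gives
\begin{equation}\label{eq:limit}
s(q)v(q)=0\quad\text{for every limit point $q$ of an orbit.}
\end{equation}

(a) Since $Dv(p)=-I$, there is $\rho>0$ with $sv\ne0$ on $\overline{B(p,\rho)}\setminus\{p\}$. For $c>\max_{\partial B(p,\rho)}u$, the sets $N_c:=B(p,\rho)\cap\{u>c\}$ form a neighborhood basis of $p$. They are forward invariant by the path property, and orbits in them converge to $p$ by \eqref{eq:limit}. A bounded orbit with $\sup_t u(y_t)=\infty$ has a limit point in $P$, so it enters one of these sets.

(b) The function $\det Dh$ is analytic on $\cY$ and equals $(1-s(p))^m\neq0$ at $p\in P$. Its zero set is therefore null, and off that set $h$ is a local diffeomorphism. It follows that preimages of null sets are null.

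By (a), an orbit that does not converge to a point of $P$ stays in the compact set $\{\|y\|\le\ell,\ u\le\ell\}$ for some integer $\ell$. By \eqref{eq:limit}, its limit points lie in
\[
X_\ell:=\{y:\|y\|\le\ell,\ u(y)\le\ell,\ v(y)=0\}.
\]
At a point of $X_\ell$, \eqref{eq:Dv} gives $Dh=(1-s)I+srS$, where $S$ is positive semidefinite with trace $1$. Expanding the product of the eigenvalues and using Bernoulli's inequality, we get
\[
\det Dh\ge(1-s)^{m-1}\big(1+(r-1)s\big)\ge1+s\big[(r-m)-s(r-1)(m-1)\big]>1,
\]
because $s(r-1)<1$ and $r-m\ge m$.

The map $h$ is the identity on the compact set $X_\ell$ and is locally injective at each of its points. Hence it is injective on a neighborhood of $X_\ell$. Otherwise there would be pairs of distinct points with equal images converging to points $q,q'\in X_\ell$; then $q=q'$, contrary to local injectivity. Choose a compact neighborhood $N$ of $X_\ell$ inside an open set on which $h$ is injective and $\det Dh>1$. The set $A$ of points whose orbits stay in $N$ is compact and satisfies $h(A)\subset A$. Therefore
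\[
|A|\ge|h(A)|=\int_A\det Dh,
\]
which forces $|A|=0$. Every orbit with all its limit points in $X_\ell$ starts in the null set $\bigcup_{t\ge0}h^{-t}(A)$. Taking the union over $\ell$ proves (b).
\end{proof}

\subsection{Weights that depend continuously on the input}

From now on in this appendix, $\cF$ has closed values and satisfies (C1) and (C2). Each $\cF(x)$ then has finitely many points in any bounded set. Given weights on each $P=\cF(x)$, we write $u(y,x)$, $w(y,x)$, $v(y,x)$ for the functions above.

We use Michael's theorem \cite{Michael}: a lower semicontinuous map from a paracompact space to the nonempty closed convex subsets of a Banach space has a continuous selection.

\begin{lemma}[Choice of weights]\label{lem:weights}
There are confining weights $(a_p(x))_{p\in\cF(x)}$, $x\in\cK$, such that:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=25pt]
\item $u$ is lower semicontinuous on $\cY\times\cK$;
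\item $u$, $w$, $v$ and all $y$-derivatives of $u$ are jointly continuous on $\Omega$;
\item $b(x):=\sum_pa_p(x)(1+\|p\|)^{-r}$ is positive and continuous on $\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: A continuous family of measures.}
Enumerate the open balls of $\cY$ with rational center and radius as $B_1,B_2,\ldots$. The set $K_j:=\{x:\cF(x)\cap B_j\ne\varnothing\}$ is open in $\cK$. The probability measures on $\overline{B_j}$, with the weak topology, embed affinely and homeomorphically in the sequence space $\ell^2$ by $\nu\mapsto(2^{-i}\int\phi_i\,d\nu)_i$, where $(\phi_i)$ is dense in the unit ball of $C(\overline{B_j})$. For $x\in K_j$, those carried by the finite set $\cF(x)\cap B_j$ form a nonempty compact convex set. This set is lower semicontinuous in $x$, because each atom can be moved to a nearby solution. Michael's theorem gives a weakly continuous selection $\nu_{j,x}$, $x\in K_j$.

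Take continuous functions $\alpha_j:\cK\to[0,2^{-j}]$ that are positive exactly on $K_j$, and set $\nu_x:=\sum_j\alpha_j(x)\nu_{j,x}$. This measure has mass at most $1$ and is carried by $\cF(x)$. It charges each $p\in\cF(x)$, since $\cF(x)\cap B_j=\{p\}$ for some $j$. The series converges uniformly in total variation, and its $j$-th term is carried by $\overline{B_j}$. Consequently,
\begin{equation}\label{eq:weak}
(y,x)\mapsto\int H(z,y,x)\,d\nu_x(z)\ \text{ is continuous for bounded continuous $H$.}
\end{equation}

\textbf{Step 2: Confinement.}
For $k\ge1$ let $\rho_k:=4^{-k}$ and
\[
\theta_k(z,x):=\Big(\int\big(1-\|z-z'\|/\rho_k\big)_+\,d\nu_x(z')-\frac1k\Big)_+\in[0,1].
\]
The function $\theta:=\sum_k2^{-k}\rho_k^{r-2}\theta_k$ is bounded, and it is continuous by \eqref{eq:weak}. Define $a_p(x):=\theta(p,x)\nu_x(\{p\})$. This is positive because $\theta_k(p,x)>0$ whenever $1/k<\nu_x(\{p\})$.

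Fix $x$. If $\theta_k(z,x)>0$, then $\nu_x(B(z,\rho_k))>1/k$. A maximal disjoint family of such balls has fewer than $k$ members, and the concentric balls of radius $2\rho_k$ cover $\{\theta_k(\cdot,x)>0\}$. Let $G$ be the union, over all $k$, of the concentric balls of radius $3\rho_k$. In
\[
u(y,x)=\sum_k2^{-k}\rho_k^{r-2}\int\theta_k(z,x)\|y-z\|^{2-r}\,d\nu_x(z),
\]
the $k$-th term is at most $2^{-k}$ for $y\notin G$, and it tends to $0$ as $\|y\|\to\infty$. Hence $u(y,x)\to0$ as $\|y\|\to\infty$ outside $G$. The radii $R$ for which the sphere $\|y\|=R$ meets $G$ form a set of measure at most $\sum_k6k\rho_k<\infty$. This proves \eqref{eq:conf}.

\textbf{Step 3: Continuity.}
Truncating the kernel and applying \eqref{eq:weak} shows that $u$ is an increasing limit of continuous functions, which gives (a). Near a point of $\Omega$, the distance $\dist(y,\cF(x))$ is bounded below. There the kernels and their derivatives may be replaced by bounded continuous functions without changing the integrals, so \eqref{eq:weak} gives (b). It also gives (c).
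\end{proof}

\subsection{Crossing the ghost points}

Assume (C3) as well, and fix the weights of Lemma~\ref{lem:weights}. Let $C_0(\cY)$ be the space of continuous functions vanishing at infinity, with the supremum norm. Call $\tau:\cY\times\cK\to[0,1/r]$ \emph{admissible} if its zero set is $\Gamma$ and $x\mapsto\tau(\cdot,x)$ is continuous from $\cK$ to $C_0(\cY)$. Put
\[
V:=\frac{v}{\sqrt{1+\|v\|^2}},\qquad g_\tau(y,x):=y+\tau(y,x)V(y,x).
\]
The field $V$ is continuous on $\Omega$ and bounded by $1$, so $g_\tau$ is jointly continuous everywhere. By (C2) and Lemma~\ref{lem:one}(a), $g_\tau$ satisfies (R1). It may fail (R2), since orbits can stall at ghost points. The next lemma reduces this failure by an arbitrarily small change of $\tau$, in a way that survives later changes.

\begin{lemma}[Crossing]\label{lem:cross}
Let $\tau$ be admissible, let $\ell\ge1$ be an integer, and let $\delta:\cK\to(0,\infty)$ be continuous with $\tau(y,x)+\delta(x)\le1/r$. There are an admissible $\tau'$ with $\tau\le\tau'\le\tau+\delta$ and a continuous $\gamma:\cK\to(0,\infty)$ with the following property. Every admissible $\tau''$ with $\tau'\le\tau''\le\tau'+\gamma$ satisfies
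\begin{equation}\label{eq:bad}
\Big|\Big\{y\in B(0,\ell):\ \sup_tu\big(g_{\tau''}^t(y,x),x\big)\le\ell\Big\}\Big|<\frac1\ell\qquad\text{for all }x\in\cK.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: A step size that never vanishes.}
For $x_0\in\cK$, convolve $\tau(\cdot,x_0)$ with a Gaussian so narrow that the uniform error is at most $\delta(x_0)/6$, and add $\delta(x_0)/2$. The result $\sigma_{x_0}$ is bounded and real analytic on $\cY$. It satisfies $\tau(\cdot,x)<\sigma_{x_0}<\tau(\cdot,x)+\delta(x)$ for all $x$ near $x_0$. Combine these functions by a locally finite partition of unity on $\cK$. We obtain a function $\sigma(y,x)$ that is analytic in $y$, continuous in $x$ for the supremum norm, and satisfies
\[
0\le\tau<\sigma<\tau+\delta\le1/r .
\]
Let $h(y,x):=y+\sigma(y,x)V(y,x)$. This map is jointly continuous on $\Omega$, though possibly not on $\Gamma$. Lemma~\ref{lem:one}(b) applies to each $h(\cdot,x)$.

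\textbf{Step 2: Most orbits keep away from $\Gamma$ for long enough.}
Say that $c>0$ is \emph{good at $x$} if there are a compact set $C\subset B(0,\ell)$ with $|B(0,\ell)\setminus C|<1/\ell$ and an integer $T$ such that every sequence with
\begin{equation}\label{eq:pseudo}
y_0\in C,\qquad\|y_{t+1}-h(y_t,x)\|\le c\quad(0\le t<T)
\end{equation}
satisfies
\begin{equation}\label{eq:good}
\tau(y_t,x)\ge c\quad(0\le t\le T),\qquad u(y_T,x)>\ell .
\end{equation}
If $c$ is good at $x$, so is every smaller positive number. We claim that for each $x_0$ some $c$ is good at all $x$ near $x_0$.

By Lemma~\ref{lem:one}(b) and (C3), almost every orbit of $h(\cdot,x_0)$ converges to a point of $\cF(x_0)$ and never lands in $\oF(x_0)$. Along such an orbit, $u$ increases to $\infty$. By inner regularity of Lebesgue measure, there are $T$ and a compact $C\subset B(0,\ell)$ with $|B(0,\ell)\setminus C|<1/\ell$ such that, for all $y\in C$,
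\[
(h^t(y,x_0),x_0)\in\Omega\quad(0\le t\le T),\qquad u(h^T(y,x_0),x_0)>\ell .
\]
Suppose the claim fails with these $C$ and $T$. Then there are $x_k\to x_0$, $c_k\to0$, and sequences $(y^k_t)_t$ that satisfy \eqref{eq:pseudo} but not \eqref{eq:good} for $(x,c)=(x_k,c_k)$. We may assume $y_0^k\to y\in C$. Continuity of $h$ on the open set $\Omega$ gives $y_t^k\to h^t(y,x_0)$ for $t\le T$, by induction on $t$. Thus each $\tau(y_t^k,x_k)$ has a positive limit, and $\liminf_ku(y_T^k,x_k)>\ell$ by Lemma~\ref{lem:weights}(a). So \eqref{eq:good} holds for large $k$, a contradiction.

Average these local constants by a locally finite partition of unity to get a continuous $\gamma:\cK\to(0,\infty)$. Each $\gamma(x)$ is a convex combination of numbers that are good at $x$, so it is good at $x$.

\textbf{Step 3: Cutting off near $\Gamma$.}
Define
\[
\tau':=\tau+\min\{1,\tau/\gamma\}\,(\sigma-\tau).
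\]
This function is admissible, lies between $\tau$ and $\sigma$, and equals $\sigma$ wherever $\tau\ge\gamma$. Let $\tau''$ be as in the statement and fix $x$. Take $C$ and $T$ witnessing that $c=\gamma(x)$ is good at $x$, and let $y_t:=g^t_{\tau''}(y_0,x)$ with $y_0\in C$.

We show by induction that this orbit satisfies \eqref{eq:pseudo}. Suppose its first $t$ steps do, where $0\le t<T$. Continue $y_0,\dots,y_t$ by exact steps of $h$ and apply \eqref{eq:good} to get $\tau(y_t,x)\ge\gamma(x)$. Then $\tau'(y_t,x)=\sigma(y_t,x)$, so
\[
\|y_{t+1}-h(y_t,x)\|\le\tau''(y_t,x)-\tau'(y_t,x)\le\gamma(x).
\]
This completes the induction. Hence $u(y_T,x)>\ell$ for every $y_0\in C$, which gives \eqref{eq:bad}.
\end{proof}

\subsection{Final proof of Theorem \ref{thm:char}}

\begin{proof}
Necessity is Lemma~\ref{lem:nec}. Assume (C1)--(C3), and start from the admissible function
\[
\tau_0(y,x):=\frac1{2r}\min\big\{\dist((y,x),\Gamma),\,e^{-\|y\|}\big\}.
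\]
For $\ell=1,2,\ldots$, apply Lemma~\ref{lem:cross} to $\tau_{\ell-1}$ with
\[
\delta_\ell:=2^{-\ell-1}\min\{1/r,\gamma_1,\dots,\gamma_{\ell-1}\},
\]
and call the resulting functions $\tau_\ell$ and $\gamma_\ell$. This is allowed because, inductively, $\tau_{\ell-1}+\delta_\ell\le(1-2^{-\ell-1})/r$. The functions $\tau_\ell$ increase and converge uniformly. Their limit $\tau$ is admissible and satisfies $\tau_\ell\le\tau\le\tau_\ell+\gamma_\ell$ for every $\ell\ge1$.

Thus \eqref{eq:bad} holds with $\tau''=\tau$ for all $\ell$ and all $x$. For fixed $x$ the sets in \eqref{eq:bad} increase with $\ell$ while their measures tend to zero, so they are all null. Hence $u$ is unbounded along almost every orbit of $g_\tau(\cdot,x)$. By Lemma~\ref{lem:one}(a), the jointly continuous operator $g_\tau$ satisfies (R1) and (R2).
\end{proof}

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

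We use the weights of Lemma~\ref{lem:weights}. The potential $u$ need not be smooth in $x$, so we first perturb it. Let $O$ be the complement in $\R^m\times\R^d$ of the closure of the graph of $\cF$ in that space. Then $O\cap(\cY\times\cK)=\Omega$.

\begin{lemma}[Smoothing in the input]\label{lem:smooth}
There are an open set $O'$ with $\Omega\subset O'\subset O$ and a function $E\in C^\infty(O')$ such that $E=u+e$ on $\Omega$, where $e(\cdot,x)\in C^\infty(\cY)$ for each $x\in\cK$ and
\begin{equation}\label{eq:error}
|\partial_y^\alpha e(y,x)|\le\tfrac12\,b(x)(1+\|y\|)^{-r}
\end{equation}
for all multi-indices $\alpha$ of order at most $2$.
\end{lemma}

\begin{proof}
Take a smooth partition of unity $(\chi_i)_{i\ge1}$ on $O$ with compact supports. Choose it together with cutoffs $\beta_i\in C_c^\infty(O)$ that equal $1$ on $\supp\chi_i$ and whose supports are locally finite in $O$. Let $\phi_i:=\chi_iu$ on $\Omega$, extended by zero to $\cY\times\cK$. By Lemma~\ref{lem:weights}(b), the map $x\mapsto\phi_i(\cdot,x)$ is continuous for the $C^{i+2}(\cY)$ norm.

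Let $c_i>0$. Each $x_0\in\cK$ has an open neighborhood in $\R^d$ whose points $x\in\cK$ satisfy $\|\phi_i(\cdot,x_0)-\phi_i(\cdot,x)\|_{C^{i+2}}\le c_ib(x)$. Let $N_i\supset\cK$ be the union of these neighborhoods. Combining the functions $\phi_i(\cdot,x_0)$ by a smooth partition of unity on $N_i$ gives $\psi_i\in C^\infty(\cY\times N_i)$ with
\[
\|\psi_i(\cdot,x)-\phi_i(\cdot,x)\|_{C^{i+2}}\le c_ib(x)\qquad(x\in\cK).
\]
Since $\beta_i$ has compact support, we can take $c_i$ so small that all $y$-derivatives of $\beta_i(\psi_i-\phi_i)$ of order at most $i+2$ are bounded by $2^{-i-1}b(x)(1+\|y\|)^{-r}$. Then $e:=\sum_i\beta_i(\psi_i-\phi_i)$ is smooth in $y$ on all of $\cY$ and satisfies \eqref{eq:error}.

By local finiteness, $O':=O\setminus\bigcup_i\big(\supp\beta_i\setminus(\cY\times N_i)\big)$ is open. It contains $\Omega$, and $E:=\sum_i\beta_i\psi_i$ is smooth on it. On $\Omega$ we have $\sum_i\beta_i\phi_i=u$, so $E=u+e$.
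\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\textbf{Step 1: The operator.}
Choose nonnegative $\zeta_j\in C_c^\infty(O')$, $j\ge1$, whose positivity sets cover $O'$. Given $\delta\in(0,1)$, rescale them so that $\zeta_j$ and $\zeta_j\nabla_yE$ have $C^{k+j}$ norm at most $2^{-j}\delta$. Then
\[
\zeta:=\sum_j\zeta_j,\qquad W:=\sum_j\zeta_j\nabla_yE
\]
are smooth on $\R^m\times\R^d$, each of their derivatives is bounded, and $\|W\|_{C^{k+1}}\le\delta$. Let $g(\cdot,x)$ be the time-one map of $\dot y=W(y,x)$. It is a diffeomorphism. Gronwall's inequality, applied to the variational equations in $(y,x)$, shows that each derivative of $g-y$ is bounded and that $\|g-y\|_{C^k}\le C(k,m,d)\,\delta$. For small $\delta$ this gives properties (1) and (2).

Fix $x\in\cK$ and put $U:=u(\cdot,x)+e(\cdot,x)$, which is smooth on $\cY\setminus\cF(x)$. On that set $W=\zeta\nabla U$. Both $\zeta(\cdot,x)$ and $W(\cdot,x)$ vanish on $\oF(x)$, and $\zeta(\cdot,x)>0$ elsewhere. Since $\|y-p\|\le(1+\|y\|)(1+\|p\|)$, both $u$ and $w$ are at least $b(x)(1+\|y\|)^{-r}$. So \eqref{eq:lap} and \eqref{eq:error} give
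\begin{equation}\label{eq:U}
\tfrac12u\le U\le2u,\qquad\Delta U\ge\big(2m-\tfrac m2\big)w>0 .
\end{equation}

\textbf{Step 2: Stability.}
Near $p\in\cF(x)$,
\[
\langle y-p,\nabla U(y)\rangle=-(r-2)\,a_p(x)\|y-p\|^{2-r}+O(\|y-p\|).
\]
By (C2), there is an open ball $B_p$ centered at $p$ on whose punctured closure this expression is negative and $\zeta>0$. The distance to $p$ is then a strict Lyapunov function for $W(\cdot,x)$ in $B_p$. This proves (R1) and shows that every trajectory of $W$ entering $B_p$ converges to $p$.

\textbf{Step 3: Almost every gradient trajectory reaches some $B_p$.}
Forward trajectories of $\dot y=\nabla U(y)$ are bounded, by \eqref{eq:conf}, \eqref{eq:U} and the monotonicity of $U$ along them. One that misses all balls $B_p$ therefore exists for all positive times and stays in the compact set $\overline{B(0,\ell)}\setminus\bigcup_pB_p$ for some integer $\ell$. The set $A_\ell$ of initial points of such trajectories is compact and forward invariant. By Liouville's formula and $\Delta U>0$, the time-one gradient flow has Jacobian greater than $1$ on $A_\ell$. It is also injective, so $|A_\ell|=0$.

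\textbf{Step 4: Almost every gradient trajectory avoids $\cZ(x)$.}
We have $\cH^m(\cZ(x)\times\R)=0$. Indeed, if $m=1$ then $\cZ(x)$ is empty. Otherwise, cover $\cZ(x)$ by balls of radii $\rho_i\in(0,1)$ with $\sum_i\rho_i^{m-1}$ arbitrarily small, and for the $i$-th ball split a unit time interval into $\lceil1/\rho_i\rceil$ equal pieces. The gradient flow is locally Lipschitz in position and time on its open domain. Hence the points whose trajectories meet $\cZ(x)$ form a null set.

By Steps 3 and 4, almost every $y_0$ is joined to some $B_p$ by a compact gradient arc that avoids $\oF(x)$. On this arc $\zeta$ is bounded below by a positive constant, so the trajectory of $W=\zeta\nabla U$ traverses it in finite time. Step 2 now gives (R2).

Finally, if the graph is closed, then $\cZ(x)=\varnothing$ and (C2) says that $\cF(x)$ is discrete. The stated equivalence follows from the above and Lemma~\ref{lem:nec}.
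\end{proof}

\section{Proofs of Proposition \ref{prop:freeze} and Theorem \ref{thm:lip}}\label{app:lip}

\subsection{The nearest-branch rule}

\begin{proof}[Proof of Proposition~\ref{prop:freeze}]
Fix $q\in\R^2\setminus\{0\}$. Let $a,b$ be distinct nonzero points near $0$ on the circle with center $q$ through $0$, and put $x=(a,b)$. Let $C_1,C_2,C_3$ be the open Voronoi cells of $0,a,b$. The basin of $f_i(x)$ consists of the points whose orbits enter $C_i$, so it is open. For $j\ne i$ it is disjoint from $C_j$, and hence from $\overline{C_j}$. It therefore equals $C_i$.

It follows that $g(\cdot,x)$ maps each $C_i$, and thus each $\overline{C_i}$, into itself. The only common point of the three closed cells is $q$, so $g(q,x)=q$. Letting $a,b\to0$ gives $g(q,0)=q$. The case $q=0$ follows by continuity.
\end{proof}

\subsection{Regularity of the weighted average}

Let $r$ be as in \eqref{eq:shepard}. For nonzero $z_1,\dots,z_n\in\R^m$, put
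\[
\lambda_i:=\frac{\|z_i\|^{-r}}{\sum_j\|z_j\|^{-r}},\qquad\Psi(z):=\sum_i\lambda_iz_i,
\]
and set $\Psi(z):=0$ if some $z_i$ vanishes. The field \eqref{eq:shepard} is $\Psi$ evaluated at $z_i=f_i(x)-y$. For fixed $x$ it is also the field of Section~\ref{sub:one}, with $P=\cF(x)$ and $a_p=\#\{i:f_i(x)=p\}$.

\begin{lemma}\label{lem:psi}
We have $\|\Psi(z)\|\le2\min_i\|z_i\|$ and $\|\Psi(z)-\Psi(z')\|\le4r\max_i\|z_i-z_i'\|$.
\end{lemma}

\begin{proof}
Suppose no $z_i$ vanishes. By Jensen's inequality and $n\le2^r$,
\[
\|\Psi(z)\|\le\Big(\sum_i\lambda_i\|z_i\|^r\Big)^{1/r}=\Big(\frac{n}{\sum_j\|z_j\|^{-r}}\Big)^{1/r}\le2\min_i\|z_i\| .
\]
In particular $\Psi$ is continuous everywhere, and $\|z_i-\Psi\|\le3\|z_i\|$. The derivative of $\Psi$ in the direction $\xi$ is
\[
\sum_i\lambda_i\xi_i-r\sum_i\lambda_i\frac{\langle z_i,\xi_i\rangle}{\|z_i\|^2}\,(z_i-\Psi),
\]
which has norm at most $(1+3r)\max_i\|\xi_i\|$. Consider the segment from $z$ to $z'$. If one of the $n$ vectors vanishes identically on it, then so does $\Psi$. Otherwise the derivative bound holds at all but finitely many points of the segment, and we integrate it.
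\end{proof}

\subsection{Final proof of Theorem \ref{thm:lip}}

\begin{proof}
Define
\[
\rho(x):=\sup\big\{\rho\in(0,1]:\ \text{every $f_i$ is $(1/\rho)$-Lipschitz on }\cK\cap B(x,\rho)\big\}.
\]
Local Lipschitz continuity gives $\rho(x)>0$, and the supremum is attained because the balls are open. If a radius $\rho>\|x-x'\|$ is allowed at $x$, then $\rho-\|x-x'\|$ is allowed at $x'$. So the function $\rho$ is $1$-Lipschitz.

Put $V:=v/\sqrt{1+\|v\|^2}$. The map $z\mapsto z/\sqrt{1+\|z\|^2}$ is $1$-Lipschitz and bounded by $1$. By Lemma~\ref{lem:psi}, $\rho V$ is $4r$-Lipschitz in $y$. Moreover,
\[
\|\rho(x)V(y,x)-\rho(x')V(y,x')\|\le\|x-x'\|+\rho(x)\|V(y,x)-V(y,x')\| .
\]
If $\|x-x'\|<\rho(x)$, the last term is at most $4r\|x-x'\|$ by Lemma~\ref{lem:psi}. Otherwise it is at most $2\rho(x)\le2\|x-x'\|$. Hence $\rho V$ is $5r$-Lipschitz in each variable, and (1) holds for
\[
\eta(x):=\frac{\min\{\varepsilon,1\}}{5r}\,\rho(x),
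\]
with analyticity given by Lemma~\ref{lem:basic}. That lemma also gives (3). Lemma~\ref{lem:one}(b), applied with $s=\eta(x)/\sqrt{1+\|v\|^2}$, shows that almost every orbit converges to some $p\in\cF(x)$. By (3), $g(\cdot,x)$ is a contraction near $p$, so the convergence is linear. This proves (2).
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Fix $x\in\cK$. Write $z_i:=f_i(x)-y$, $w(y):=\sum_i\|z_i\|^{-r}$, $s:=1/(72r)$, and $h(y):=y+sv(y,x)$. By Lemma~\ref{lem:psi}, $sv$ is $\frac1{18}$-Lipschitz in $y$. So $h$ is a diffeomorphism of $\cY$. It fixes $\cF(x)$ pointwise and therefore preserves the complement.

Identity \eqref{eq:lap} says that $\operatorname{div}(wv)=(r-m)w$. In other words, the flow of $v$ expands the measure $w\,dy$ at a rate that does not depend on the positions of the branches. We show that the discrete step does so too.

\begin{lemma}[Uniform expansion]\label{lem:expand}
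For all $y\notin\cF(x)$, we have $w(h(y))\det Dh(y)\ge e^{1/288}\,w(y)$.
\end{lemma}

\begin{proof}
Let $\kappa:=\sum_i\lambda_i\langle v,z_i\rangle/\|z_i\|^2$. We use Jensen's inequality, then $\log t\le t-1$, and then $\|v\|\le2\|z_i\|$:
\begin{align*}
\log\frac{w(h(y))}{w(y)}
&=\log\sum_i\lambda_i\Big(\frac{\|z_i-sv\|^2}{\|z_i\|^2}\Big)^{-r/2}\\
&\ge-\frac r2\sum_i\lambda_i\Big(\frac{\|z_i-sv\|^2}{\|z_i\|^2}-1\Big)\ \ge\ rs\kappa-2rs^2 .
\end{align*}
By \eqref{eq:Dv} and $\|z_i-v\|\le3\|z_i\|$,
\[
\tr Dv=r-m-r\kappa,\qquad\|Dv\|_F\le\sqrt m+3r\le4r,
\]
where $\|\cdot\|_F$ is the Frobenius norm. A real matrix $X$ with $\|X\|_F\le\frac12$ satisfies $\log\det(I+X)\ge\tr X-\|X\|_F^2$. This follows from the series $\sum_{j\ge1}(-1)^{j+1}\tr(X^j)/j$ and the bound $|\tr(X^j)|\le\|X\|_F^j$ for $j\ge2$. With $X=sDv$ we get
\[
\log\det Dh\ge s(r-m)-rs\kappa-16r^2s^2 .
\]
When the two estimates are added, the terms in $\kappa$ cancel. Since $r-m\ge r/2$, the sum is at least
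\[
\frac{rs}2-18r^2s^2=\frac1{144}-\frac1{288}=\frac1{288}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The Lipschitz bounds follow from Lemma~\ref{lem:psi}, and $g$ represents $\cF$ by Lemma~\ref{lem:one}. Let $B$ be the given ball, let $\omega_m$ be the volume of the unit ball, and put
\[
A:=\{y\in B:\dist(h^T(y),\cF(x))\ge\varepsilon\}.
\]
Since $B$ meets $\cF(x)$, we have $w\ge(2R)^{-r}$ on $B$. Applying Lemma~\ref{lem:expand} and the change of variables formula $T$ times gives
\[
e^{T/288}(2R)^{-r}|A|\le\int_{h^T(A)}w\le n\int_{\|z\|\ge\varepsilon}\|z\|^{-r}dz=\frac{n\,m\,\omega_m}{r-m}\,\varepsilon^{m-r}\le2^r\omega_m\varepsilon^{m-r}.
\]
Since $|B|=\omega_mR^m$ and $\varepsilon\le R$, we conclude that
\[
\frac{|A|}{|B|}\le4^r\Big(\frac R\varepsilon\Big)^{r-m}e^{-T/288}\le\Big(\frac{4R}\varepsilon\Big)^{r}e^{-T/288}.\qedhere
\]
\end{proof}

\end{document}
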